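# Incremental Stability of Transformer-Actor-Critic Model Predictive Control: A Sharp Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In Transformer-Actor-Critic Model Predictive Control (MPC), a sequence model rewrites the optimizer's cost at every step. Marino, Modugno and Cognetti gave a small-gain condition under which two trajectories of this loop approach each other up to an offset. We prove exponential incremental input-to-state stability (δISS), with no offset, under the condition $\Delta+\mathcal G^2/(4\mu)<\mu$. Here $\mu$ is the curvature floor of the MPC problem, $\Delta$ bounds the growth of its Riccati metric between consecutive plans, and $\mathcal G$ is an explicit gain of a contracting Transformer. The result covers smooth nonlinear plants, polyhedral input constraints and any horizon, provided trajectories stay bounded and optimal plans are unique. When a feasible interior reference is tracked, $\Delta$ can be replaced by a constant of the nominal problem. This gives input-to-state stability, and also δISS when disturbances, noise and network bias are small. The condition is exact for single integrators with uniform weights: every gain that violates it is attained by a Transformer for which exponential stability fails.

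## 1. Introduction

Actor-Critic MPC lets a learned policy choose the cost of a model-based optimizer (Romero et al., 2024). The model keeps the plan dynamically consistent, while the policy supplies behavior that is hard to encode in a fixed quadratic cost. Since the policy observes the state, it also closes a second feedback loop, which stability theory for a fixed cost does not cover.

Several results address parts of this problem. Finite-horizon MPC is stable if its value function grows slowly enough with the horizon (Poubelle et al., 1988; Grüne and Rantzer, 2008). Lin et al. (2022) bound the effect of exogenous parameter errors, which must be sufficiently small in the nonlinear case. Shima et al. (2026) certify contraction of regularized MPC for linear plants through matrix inequalities. In static learning, repeated optimization converges when the sensitivity of the objective to the previous decision is below its strong convexity (Perdomo et al., 2020).

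The closest work is Marino et al. (2026), cited below as MMC. They combine a Riccati contraction metric with a δISS bound for a Transformer and obtain *practical* contraction of the loop. Their bound contains an offset proportional to the diameter of the state domain, even for trajectories with identical disturbances. Their analysis requires a long horizon and inactive constraints. The network gain it tolerates shrinks with the condition number of the metric, and its Transformer constants grow linearly with the window length.

This paper makes three contributions. First, for bounded loops with unique plans and uniformly positive stage Hessians, we remove the offset under a condition that involves only the curvature floor, the metric shift and the network gain (Theorem 2). Second, for tracking problems we replace the bound on the metric shift along trajectories by a property of the nominal problem (Theorem 3). Third, we show that the condition cannot be relaxed (Theorem 4). We also show that the hypotheses of MMC already imply δISS whenever their ultimate bound improves on the a priori bound (Proposition 1).

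The method is differential dissipativity (Forni and Sepulchre, 2013) combined with the classical completion of squares. A cost change and a state change perturb the plan in orthogonal directions, so their effects add in squares.

## 2. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\|d\|_\infty=\sup_k|d_k|$. The plant is
$$x_{k+1}=\Phi(x_k,u_k)+d_k,\qquad \Phi\in C^2(\mathbb R^{n_x+n_u};\mathbb R^{n_x}).\tag{1}$$
Let $T\ge1$, $\omega_i=(x_i,u_i)$ and $Y=(Q_i,P_i)_{i=0}^T$ with $Q_i=Q_i^\top\succ0$. At state $x$ the MPC solves
$$\begin{aligned}\min_\omega\ &J_Y(\omega)=\sum_{i=0}^T\ell_i(\omega_i),\qquad \ell_i(\omega_i)=\omega_i^\top Q_i\omega_i+P_i^\top\omega_i+\varphi(\omega_i),\\ \text{s.t. }&x_0=x,\quad x_{i+1}=\Phi(\omega_i),\quad u_i\in\mathcal U.\end{aligned}\tag{2}$$
The $C^2$ penalty $\varphi\ge0$ encodes soft constraints. The set $\mathcal U$ is a nonempty closed polyhedron, possibly $\mathbb R^{n_u}$. We call the minimizer $\omega^*(x,Y)$ the *plan* and apply $u_k=u_0^*(x_k,Y_k)$. The subscript $i|k$ denotes stage $i$ of the plan at time $k$.

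The parameters come from the architecture of MMC. Given a reference $x^d$ and sensor noise $n$,
$$\begin{aligned}p_{k,j}&=\Gamma_j(x^d_{k-j},\,x_{k-j}+n_{k-j})\in\mathbb R^{1\times D},\qquad 0\le j<L,\\ z_{k+1}&=N\big(\alpha_1z_k+\mathrm{Att}(z_k,p_k)\big)\in\mathbb R^{L\times D},\qquad Y_k=\Psi(z_{k+1}).\end{aligned}\tag{3}$$
The map $N=\alpha_2g+f\circ g$ acts on rows, where $g$ is LayerNorm, $f$ is a Lipschitz MLP and $\alpha_1,\alpha_2\in(0,1)$. For a query row $z_l$, attention returns
$$\sum_h\sum_j\pi^{(h)}_j\,p_jW_V^{(h)}W_O^{(h)},\qquad \pi^{(h)}=\operatorname{softmax}_j\Big(z_lW_Q^{(h)}\big(p_jW_K^{(h)}\big)^\top\big/\sqrt{D_h}\Big).$$
As in the analysis of MMC, the solver starts from $x_k$ and noise enters through the network.

A *run* is determined by its data $(\chi,d,n)$, where $\chi=(x_{1-L},\dots,x_0,z_0)$ and $d,n$ are bounded sequences.

**Assumption 1 (Boundedness).** The admissible data form a convex set. There are compact convex sets $\mathcal X,\mathcal Y$ such that $x_k\in\mathcal X$ and $Y_k\in\mathcal Y$ along every admissible run.

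**Definition 1.** The loop is *exponentially δISS* if there are $C>0$ and $\lambda\in(0,1)$ such that the difference $\delta$ between any two admissible runs satisfies
$$|\delta x_k|+\|\delta z_k\|\le C\lambda^k|\delta\chi|+C\big(\|\delta d\|_\infty+\|\delta n\|_\infty\big),\qquad k\ge0.\tag{4}$$

Sections 3 and 4 treat the optimizer and the network separately, and Section 5 connects them. All proofs are in the Appendix.

## 3. Dissipativity of the Actor-Critic MPC

Along a plan, let $[A_i\ B_i]$ be the Jacobian of $\Phi$ at $\omega_i^*$. Define multipliers and stage Hessians by $\beta_{T+1}=0$ and
$$\beta_i=\nabla_x(\ell_i+\beta_{i+1}^\top\Phi)(\omega_i^*),\qquad \mathcal H_i=\tfrac12\nabla^2(\ell_i+\beta_{i+1}^\top\Phi)(\omega_i^*).$$

**Assumption 2 (Curvature).** There is $\mu>0$ such that, for every $(x,Y)\in\mathcal X\times\mathcal Y$, the plan is unique and $\mathcal H_i\succeq\mu I$ for all $i$.

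This is the curvature assumption of MMC. We have made uniqueness, and the convexity in Assumption 1, explicit because they are needed to differentiate the policy and integrate between runs.

Let $\mathcal V_i$ be the linear space parallel to the face of $\mathcal U$ whose relative interior contains $u_i^*$. A *tangent trajectory* is a sequence $\psi_i=(\psi_i^x,\psi_i^u)$ with $\psi^x_{i+1}=A_i\psi_i^x+B_i\psi_i^u$ and $\psi_i^u\in\mathcal V_i$. Define symmetric matrices $M_i$ by
$$v^\top M_iv=\min\Big\{\sum_{j=i}^T\|\psi_j\|^2_{\mathcal H_j}:\ (\psi_j)_{j\ge i}\text{ tangent},\ \psi^x_i=v\Big\}.\tag{5}$$
With no active constraints, these are the usual Riccati matrices of the plan. Taking zero inputs in (5) and using compactness gives $\mu I\preceq M_i\preceq\bar mI$ for some $\bar m$.

A parameter variation $\dot Y$ changes the cost gradient by $q=(q_i)$, where $q_i=2\dot Q_i\omega_i^*+\dot P_i$. We fix any norm on parameters such that, for all plans,
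$$|q|\le\|\dot Y\|.\tag{6}$$
One choice is $\|\dot Y\|^2=\sum_i(2R\|\dot Q_i\|_2+|\dot P_i|)^2$, where $R>0$ bounds every $|\omega_i^*|$.

**Lemma 1 (Differential dissipation).** Under Assumption 2, the plan is Lipschitz on $\mathcal X\times\mathcal Y$. Along any Lipschitz path $s\mapsto(x,Y)$ in this set, for almost every $s$,
$$\|\dot x_1^*\|_{M_1}^2\le\|\dot x\|_{M_0}^2-\mu|\dot x|^2+\frac1{4\mu}\min\Big\{|q|^2,\ \Big(1+\frac{4\bar m}\mu\Big)\max_i|q_i|^2\Big\}.\tag{7}$$

Inequality (7) has no cross term between $\dot x$ and $q$. The same constant $1/(4\mu)$ governs finite changes of the cost.

**Lemma 2 (Price of a cost change).** Under Assumption 2, for $x\in\mathcal X$ and $Y,\bar Y\in\mathcal Y$,
$$J_{\bar Y}(\omega^*(x,Y))\le J_{\bar Y}(\omega^*(x,\bar Y))+\frac{\|Y-\bar Y\|^2}{4\mu}.$$

## 4. Transformer Incremental Gain

To use (7), we need a gain of the network in the sum of squares over time. Length-independent Lipschitz bounds in the worst-token norm are known (Emadi, 2026). Converting them directly costs a factor $\sqrt L$, because each observation appears in $L$ windows. We avoid this loss by bounding the attention paid to each token.

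Fix any norm $\|\cdot\|$ on tokens and put $\|z\|=\max_l\|z_l\|$.

**Assumption 3 (Network).** Each $\Gamma_j$ takes values in the unit ball and is $L_\Gamma$-Lipschitz in its second argument. The ball $\|z\|\le Z$ contains $z_0$ and is invariant under (3). The maps $N$ and $\Psi$ have Lipschitz constants $\Lambda$ and $L_\Psi$.

An invariant ball exists because $g$ is bounded. In the Euclidean norm, LayerNorm with scale $c$ and stabilizer $\epsilon$ is $\|c\|_\infty/\sqrt\epsilon$-Lipschitz (Emadi, 2026).

Let $\nu_h$ be the operator norm of $p\mapsto pW_V^{(h)}W_O^{(h)}$. Let $\kappa_h$ be the norm of the bilinear form giving the logits of head $h$. Define
$$\mathcal A=\Lambda\Big(\alpha_1+\sum_h\nu_h\kappa_h\Big),\qquad \mathcal B=\Lambda\sum_h\nu_h(1+Z\kappa_h)\min\{e^{Z\kappa_h},\sqrt L\}.$$

**Theorem 1.** Under Assumption 3,
$$\|\delta z_{k+1}\|\le\mathcal A\|\delta z_k\|+\mathcal B\Big(\frac1L\sum_{j<L}\|\delta p_{k,j}\|^2\Big)^{1/2}.\tag{8}$$

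When $\mathcal A<1$, we define the *network gain*
$$\mathcal G=\frac{L_\Psi\mathcal BL_\Gamma}{1-\mathcal A}.$$
For fixed weight bounds, it stays bounded as $L\to\infty$.

## 5. Interconnected Closed-Loop Stability

The plans at times $k$ and $k+1$ assign different metrics to time $k+1$. We say that the *metric shift is at most* $\Delta\ge0$ if, along every admissible run,
$$M_{0|k+1}\preceq M_{1|k}+\Delta I\qquad\text{for all }k.\tag{9}$$

**Theorem 2 (Closed-loop incremental stability).** Suppose Assumptions 1–3 and (9) hold, and $\mathcal A<1$. If
$$\boxed{\ \Delta+\frac{\mathcal G^2}{4\mu}<\mu\ }\tag{10}$$
then the loop (1)–(3) is exponentially δISS.

If the parameter norm satisfies only $\max_i|q_i|\le\|\dot Y\|$ in place of (6), the conclusion holds with $\mathcal G^2$ multiplied by $1+4\bar m/\mu$ in (10).

The proof gives an explicit rate. The second form measures parameters stage by stage and has no explicit dependence on $T$.

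Condition (9) concerns all closed-loop runs. It can be hard to verify, and $\Delta$ can be large when active constraints change. For tracking, it can be replaced by a hypothesis that does not involve the network.

**Assumption 4 (Nominal tracking problem).** The bounded reference $\omega_k^d=(x_k^d,u_k^d)$ satisfies $x^d_{k+1}=\Phi(\omega_k^d)$. It lies in $\mathcal X\times\mathcal U$ at a uniformly positive distance from the boundary. There are $\bar Y_k\in\mathcal Y$ whose stage costs, after subtracting constants, satisfy
$$\bar\ell_{i|k}(\omega^d_{k+i})=0,\qquad \bar\ell_{i|k}(\omega)\ge\mu|\omega-\omega^d_{k+i}|^2.$$
For some $\Delta_0\ge0$, their optimal costs-to-go $V_{i|k}$ from stage $i$ satisfy
$$V_{0|k+1}(x)\le V_{1|k}(x)+\Delta_0|x-x^d_{k+1}|^2,\qquad x\in\mathcal X.\tag{11}$$

Inequality (11) is a relaxed dynamic programming condition of the type used for ordinary MPC (Grüne and Rantzer, 2008).

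Feed the network the noise-free reference, starting from a fixed $z_0^d$ in the invariant ball. Denote its state and output by $z_k^d$ and $Y_k^d$, and the corresponding initial data by $\chi^d$. Its *bias* is $\bar e=\sup_k\|Y_k^d-\bar Y_k\|$.

**Theorem 3 (Tracking without a shift hypothesis).** Suppose Assumptions 1–4 hold, $\mathcal A<1$, and $\Delta_0+\mathcal G^2/(4\mu)<\mu$. There are $C,\varepsilon>0$ and $\lambda\in(0,1)$, independent of $\bar e$, such that:

(i) Every admissible run satisfies
$$|x_k-x_k^d|+\|z_k-z_k^d\|\le C\lambda^k|\chi-\chi^d|+C(\|d\|_\infty+\|n\|_\infty+\bar e).$$

(ii) Estimate (4) holds for any two admissible runs that each satisfy $\|d\|_\infty+\|n\|_\infty+\bar e\le\varepsilon$.

Neither part requires the initial state to be near the reference, and inputs may saturate during the transient.

We now return to the hypotheses of MMC. They use matrices $\mu I\preceq\hat M_{i|k}\preceq\bar mI$ anchored at an algebraic Riccati solution, with $\|\hat M_{0|k+1}-\hat M_{1|k}\|_2\le\bar\Delta$. In differential form, their subsystem bounds give
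$$\begin{aligned}\|\dot x_{1|k}\|_{\hat M_{1|k}}&\le\rho\|\dot x_k\|_{\hat M_{0|k}}+\gamma_z\|\dot z_{k+1}\|,\\ \|\dot z_{k+1}\|&\le\mathcal A_\delta\|\dot z_k\|+\gamma_x\sqrt\mu\max_{j<L}|\dot x_{k-j}+\dot n_{k-j}|,\end{aligned}\tag{12}$$
with $\rho,\mathcal A_\delta<1$. Their Theorem 2 assumes that the margin $\varsigma=1-\rho-\gamma_z\gamma_x/(1-\mathcal A_\delta)$ is positive.

For equal disturbances and noise, their proof bounds the asymptotic Riemannian distance by $R_{\mathcal X}\sqrt{\bar\Delta/\mu}\,/\varsigma$. Here $R_{\mathcal X}=2\sqrt{\bar mn_x}\,\tilde X$ is the a priori bound on that distance in the box $\|x\|_\infty\le\tilde X$. Their ultimate bound therefore improves on the a priori bound exactly when $\sqrt{\bar\Delta/\mu}<\varsigma$.

**Proposition 1.** Suppose Assumptions 1–3 hold, and the above bounds on $\hat M$ and (12) hold along all admissible runs. If $\sqrt{\bar\Delta/\mu}<\varsigma$, then the loop is exponentially δISS.

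## 6. Sharpness and Comparison

We test (10) on plants that can rest anywhere along a line, as vehicles do.

**Theorem 4 (Sharpness).** Let $\Phi(x,u)=Ax+Bu$, with $Av=v$ for a unit vector $v$. Take $\mathcal U=\mathbb R^{n_u}$, $\varphi=0$, $Q_i=\mu I$, and any $T,L\ge1$ and $D\ge2$. Suppose $\Delta=\lambda_{\max}(M_0-M_1)<\mu$, and put $\Delta_v=v^\top(M_0-M_1)v$.

For every $G>0$ with $\Delta_v+G^2/(4\mu)\ge\mu$, there is a network (3) with $\mathcal A<1$ and $\mathcal G=G$ such that:

(i) Assumptions 1–4 and (9) hold, with $\Delta_0=\Delta$ and $\bar e=0$.

(ii) Estimate (4) fails even for $d=n=0$.

If $\Delta_v+G^2/(4\mu)>\mu$, the loop has at least three equilibria.

**The condition is exact for single integrators.** For $\Phi=x+bu$ with $b>0$, we have $M_i=m_iI$, where $m_T=\mu$ and $m_i=\mu+\mu m_{i+1}/(\mu+b^2m_{i+1})$. Hence
$$\Delta_v=\Delta=\mu-\frac{b^2m_1^2}{\mu+b^2m_1}<\mu.$$
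With these quadratic weights, all networks of gain $\mathcal G$ give an exponentially δISS loop if and only if (10) holds. For fixed $T$, the shift $\Delta$ tends to $\mu$ as $b\to0$ and to $0$ as $b\to\infty$. The boundary of (10) is therefore attained at every $\Delta\in(0,\mu)$.

**For long horizons the critical gain tends to $2\mu$.** If $(A,B)$ in Theorem 4 is stabilizable, the Riccati iteration converges, so $\Delta\to0$ as $T\to\infty$. Theorems 2 and 4 place the critical gain between $2\sqrt{\mu(\mu-\Delta)}$ and $2\mu$. This includes a quadrotor linearized at hover in minimal coordinates.

**The network constants are no larger than those of MMC for $L\ge11$.** In the $\ell_1$ token norm, their constants are
$$\mathcal A_\delta=\Lambda\Big(\alpha_1+\frac L2\sum_h\bar\nu_h\bar\kappa_h\Big),\qquad \mathcal B_\delta=\Lambda\sum_h\bar\nu_h\Big(1+\frac L2Z\bar\kappa_h\Big),$$
where $\bar\nu_h\ge\nu_h$ and $\bar\kappa_h\ge\kappa_h$ are products of matrix norms. Their derivation of $\Lambda$ omits the derivative of the token variance, so we use the same valid $\Lambda$ on both sides.

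For $L\ge11$ tokens, the sequence length in their experiments, $\mathcal A\le\mathcal A_\delta$ and $\mathcal B\le\mathcal B_\delta$ (Appendix A.1). Thus $\mathcal G\le\mathcal G_\delta:=L_\Psi\mathcal B_\delta L_\Gamma/(1-\mathcal A_\delta)$ whenever $\mathcal A_\delta<1$.

**The improvement in the gain threshold is unbounded.** Rescale the parameter norm of MMC by their factor $\sup\|J\|_{\infty\to2}$, so that (6) holds. With $\bar b=\sup\|B_0\|_2$, their explicit sensitivity bound turns $\varsigma>0$ into
$$\frac{\mathcal G_\delta}{2\mu}<\frac{1-\rho}{\bar b\sqrt{\bar m/\mu}},$$
and their certified rate $\rho$ is at least $\sqrt{1-\mu/\bar m}$.

Consider the single integrator with $T\to\infty$. Our threshold for $\mathcal G/(2\mu)$ is $1$. At $b=0.05$, the value in their navigation model, $\bar m/\mu\approx20.5$ and their threshold is about $0.109$. As $b\to0$, their threshold is asymptotic to $\sqrt b/2$.

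For stable plants with very weak actuation, their test can pass while (10) fails. Proposition 1 then removes the offset whenever their bound is informative.

## 7. Conclusion

For bounded loops with unique plans and uniformly positive stage Hessians, one inequality in the curvature, the metric shift and the network gain yields exponential δISS. No weaker condition on these three quantities suffices in the range $0<\Delta<\mu$. For tracking, a constant of the nominal problem replaces the shift, and δISS follows for small disturbances, noise and bias. Hard state constraints and inexact solvers are not covered, and we have not tested (10) as a training regularizer.

## Appendix

A dot denotes $d/ds$ along a path. The constant $C$ may change from line to line but does not depend on $k$, $s$ or the run.

### A.1 Proof of Theorem 1

Join the two pairs $(z,p)$ by a segment, which stays in the balls of Assumption 3. Fix a head and a query row, and drop the index $h$. Let $\sigma_j$ be the logits, let $a_j=p_jW_VW_O$, and let $\mathbb E$ denote the average under $\pi$. The output $o=\mathbb Ea$ satisfies
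$$\dot o=\mathbb E\dot a+\mathbb E[(\dot\sigma-\mathbb E\dot\sigma)a].$$
We have $\|a_j\|\le\nu$ and $|\dot\sigma_j|\le\kappa(\|\dot z\|+Z\|\dot p_j\|)$. Also $\mathbb E|\dot\sigma-\mathbb E\dot\sigma|\le(\mathbb E\dot\sigma^2)^{1/2}$. Therefore
$$\|\dot o\|\le\nu\kappa\|\dot z\|+\nu(1+Z\kappa)\big(\mathbb E\|\dot p_j\|^2\big)^{1/2}.$$
Since $|\sigma_j|\le Z\kappa$, every weight satisfies $\pi_j\le\min\{e^{2Z\kappa},L\}/L$. Integrating along the segment, summing over heads, adding the residual term and applying $N$ gives (8). ∎

For the comparison in Section 6, it suffices to show that
$$(1+t)\min\{e^t,\sqrt L\}\le1+Lt/2\qquad(t\ge0,\ L\ge11).$$
At $t_0=\frac12\ln L$, this reads $t_0(\frac12-L^{-1/2})\ge L^{-1/2}-L^{-1}$. For $L=11$ the left side exceeds $0.23$ and the right side is below $0.22$. As $L$ grows, the left side increases and the right side decreases. Convexity of $(1+t)e^t$ extends the inequality to $[0,t_0]$, and $\sqrt L\le L/2$ extends it beyond $t_0$.

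### A.2 Proof of Theorem 2

The following comparison lemma is used for both Theorems 2 and 3.

**Lemma 3.** Let $\mathcal A<1$, $\Delta\ge0$, $\gamma>0$ and $\Delta+\gamma\mathcal G^2<\mu$. Let $\xi_k,\zeta_k,W_k,F_k,w$ be nonnegative, and put $\bar\xi_k^2=\frac1L\sum_{j<L}\xi_{k-j}^2$. Suppose that, for $k\ge0$,
$$\begin{gathered}\mu\xi_k^2\le W_k\le\bar m\xi_k^2,\qquad \zeta_{k+1}\le\mathcal A\zeta_k+\mathcal BL_\Gamma\bar\xi_k+w,\\ F_k\le W_k-\mu\xi_k^2+\gamma(L_\Psi\zeta_{k+1}+w)^2,\qquad W_{k+1}-\Delta\xi_{k+1}^2\le(\sqrt{F_k}+w)^2.\end{gathered}$$
Then $\xi_k+\zeta_k\le C\lambda^kE+Cw$, where $E=\zeta_0+\max_{j<L}\xi_{-j}$. One may take $\lambda=\theta^{-1/2}$ for any $\theta>1$ such that $\theta\mathcal A<1$ and
$$(\theta^2-1)\bar m+\theta^{L+3}\frac{1-\mathcal A}{1-\theta\mathcal A}\,\gamma\mathcal G^2\le\mu-\Delta.\tag{13}$$

*Proof.* Inequality (13) is strict at $\theta=1$, so a suitable $\theta>1$ exists. Define
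$$y_0=L_\Psi\zeta_0,\qquad y_{k+1}=\mathcal Ay_k+(1-\mathcal A)\mathcal G\bar\xi_k.$$
Then $L_\Psi\zeta_k\le y_k+Cw$. By convexity, $y_{k+1}^2\le\mathcal Ay_k^2+(1-\mathcal A)\mathcal G^2\bar\xi_k^2$. Multiplying by $\theta^k$ and summing gives
$$\sum_{k=0}^K\theta^ky_{k+1}^2\le\theta^L\frac{1-\mathcal A}{1-\theta\mathcal A}\,\mathcal G^2\sum_{k=0}^K\theta^k\xi_k^2+CE^2.\tag{14}$$

Put $U_k=W_k-\Delta\xi_k^2$, so that $(\mu-\Delta)\xi_k^2\le U_k\le\bar m\xi_k^2$. Applying $(t+w)^2\le\theta t^2+Cw^2$ twice yields
$$U_{k+1}\le\theta\big[U_k-(\mu-\Delta)\xi_k^2+\theta\gamma y_{k+1}^2\big]+Cw^2.$$
Hence
$$\theta^{k+1}U_{k+1}-\theta^kU_k\le\theta^k\Big[\big((\theta^2-1)\bar m-(\mu-\Delta)\big)\xi_k^2+\theta^3\gamma y_{k+1}^2+Cw^2\Big].$$
Sum over $0\le k\le K$. By (13) and (14), the total coefficient of $\sum_k\theta^k\xi_k^2$ is nonpositive. Thus $U_{K+1}\le C\theta^{-K-1}E^2+Cw^2$, which bounds $\xi_k$. The bound on $\zeta_k$ follows from its recursion, because $\mathcal A<\lambda$. ∎

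To prove Theorem 2, interpolate linearly between the data of two admissible runs, with $s\in[0,1]$. All intermediate runs are admissible. By Lemma 1 and Theorem 1, each $x_k,z_k,Y_k$ is Lipschitz in $s$. For almost every $s$, all their derivatives exist and (7) holds for every $k$. Fix such an $s$ and set
$$\xi_k=|\dot x_k|,\quad \zeta_k=\|\dot z_k\|,\quad W_k=\|\dot x_k\|^2_{M_{0|k}},\quad F_k=\|\dot x_{1|k}\|^2_{M_{1|k}}.$$
Take $w=\sqrt{\bar m}\|\delta d\|_\infty+\mathcal BL_\Gamma\|\delta n\|_\infty$ and $\gamma=1/(4\mu)$. For the stagewise norm, take $\gamma=(1+4\bar m/\mu)/(4\mu)$ instead.

The first hypothesis of Lemma 3 follows from the bounds on $M_0$. The second follows from (8) and Minkowski's inequality. The third follows from (7) and $\|\dot Y_k\|\le L_\Psi\zeta_{k+1}$. For the fourth, $\dot x_{k+1}=\dot x_{1|k}+\delta d_k$ and (9) give
$$W_{k+1}-\Delta\xi_{k+1}^2\le\|\dot x_{k+1}\|^2_{M_{1|k}}\le(\sqrt{F_k}+w)^2.$$
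Lemma 3 now gives $|\dot x_k|+\|\dot z_k\|\le C\lambda^k|\delta\chi|+Cw$. Integrating over $s$ proves (4). ∎

### A.3 Proof of Theorem 3

**(i)** Set $\xi_k=|x_k-x_k^d|$, $\zeta_k=\|z_k-z_k^d\|$ and $W_k=V_{0|k}(x_k)$. The first stage cost gives $W_k\ge\mu\xi_k^2$. Each $\bar\ell_{i|k}$ has zero value and zero gradient at the reference, and its Hessian is uniformly bounded on bounded sets. Applying the reference inputs from $x_k$ therefore gives $W_k\le C\xi_k^2$. This constant plays the role of $\bar m$ in Lemma 3.

Let $\mathcal F_k(x)$ be the nominal cost of stages $1,\dots,T$, starting at $x$ and using the inputs of the actual plan at time $k$. Put $F_k=\mathcal F_k(x_{1|k})$. Since $\|Y_k-\bar Y_k\|\le L_\Psi\zeta_{k+1}+\bar e$, Lemma 2 gives
$$F_k\le W_k-\mu\xi_k^2+\frac{(L_\Psi\zeta_{k+1}+\bar e)^2}{4\mu}.$$

Take a fixed ball containing all $x_{1|k}$ and $x_{k+1}$. On this ball, the chain rule and quadratic growth give
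$$|\nabla\mathcal F_k|\le C\sum_{i=1}^T|\omega_i-\omega^d_{k+i}|\le C\sqrt{\mathcal F_k},$$
where $\omega_i$ is the trajectory defining $\mathcal F_k$. So $\sqrt{\mathcal F_k}$ is Lipschitz there, uniformly in $k$. By (11),
$$W_{k+1}-\Delta_0\xi_{k+1}^2\le V_{1|k}(x_{k+1})\le\mathcal F_k(x_{k+1})\le(\sqrt{F_k}+C|d_k|)^2.$$
Theorem 1 supplies the recursion for $\zeta_k$. Lemma 3, with $w=C(\|d\|_\infty+\|n\|_\infty+\bar e)$, proves (i).

**(ii)** At $(x_k^d,\bar Y_k)$ the plan is the reference, its inputs are interior, and its multipliers vanish. Let $\bar M_{i|k}$ be its matrices (5). From the state $x^d_{k+i}+v$, quadratic growth confines the optimal inputs to within $O(|v|)$ of the reference. Taylor expansion then gives
$$V_{i|k}(x^d_{k+i}+v)=v^\top\bar M_{i|k}v+o(|v|^2).$$
Since $x^d_{k+1}$ is interior to $\mathcal X$, (11) implies $\bar M_{0|k+1}\preceq\bar M_{1|k}+\Delta_0I$.

Choose $\Delta>\Delta_0$ satisfying (10). The plan is Lipschitz, and the unconstrained Riccati matrices along it are uniformly continuous on $\mathcal X\times\mathcal Y$. So there is $r>0$, independent of $k$, with the following property. If $|x_k-x_k^d|+\|Y_k-\bar Y_k\|\le r$, then the planned inputs are interior and
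$$\|M_{i|k}-\bar M_{i|k}\|_2\le(\Delta-\Delta_0)/2,\qquad i=0,1.$$

The initial data are bounded. By (i), there are $\varepsilon>0$ and $k_0$ such that every admissible run with $\|d\|_\infty+\|n\|_\infty+\bar e\le\varepsilon$ stays within this distance $r$ for $k\ge k_0$. These runs satisfy (9) from time $k_0$ on, and their data form a convex set. Apply the proof of Theorem 2 from time $k_0$. The state at time $k_0$ is a Lipschitz function of the data, so the first $k_0$ steps change only $C$. ∎

### A.4 Proof of Theorem 4

*The cost direction.* Let $\psi^0$ be the plan from $v$ for $P=0$. Let $\hat\psi$ start at $v$, apply zero input so that it remains at $v$, and continue optimally for $P=0$. Then $\psi=\hat\psi-\psi^0$ is a trajectory from the origin. Optimality of $\psi^0$ gives $\psi\perp\psi^0$, so
$$\mu|\psi|^2=(\mu+v^\top M_1v)-v^\top M_0v=\mu-\Delta_v>0.$$
Hence $r:=G/(2\mu|\psi|)\ge1$, and $r>1$ exactly when $\Delta_v+G^2/(4\mu)>\mu$.

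For $P=-2\mu\tau\psi$ with $\tau\in\mathbb R$, the cost equals $\mu|\omega-\tau\psi|^2$ plus a constant. The plan is therefore the plan for $P=0$ plus $\tau\psi$. In particular, the plan from $x=yv$ is
$$y\psi^0+\tau\psi=y\hat\psi+(\tau-y)\psi.\tag{15}$$

*The network.* Use Euclidean norms on tokens and on $P$. Fix a unit row vector $e\perp\mathbf 1$ and put $\Gamma_j(x^d,x)=\tanh(v^\top x)e$. Take one head, with $W_Q=W_K=0$ and $W_V=W_O=I$. Set $f=0$ and $\alpha_1=\alpha_2=\frac12$. Give LayerNorm the scale $\sqrt\epsilon\,\mathbf 1$ and zero shift, so that
$$g(te)=\phi(t)e,\qquad \phi(t)=\frac{t}{\sqrt{1+t^2/(D\epsilon)}}.$$
Let $\Psi$ output $Q_i=\mu I$ and $P=-2\mu\tau\psi$, where $\tau$ is $3r/2$ times the inner product of $e$ with the first row of $z$. Then $\Lambda=\mathcal B=\frac12$, $\mathcal A=\frac14$, $L_\Gamma=1$ and $L_\Psi=3G/2$. Thus $\mathcal G=G$.

*The assumptions.* The ball of radius $Z=\sqrt{D\epsilon}/2$ is invariant, so Assumption 3 holds and $\tau$ is bounded. The closed-loop matrix for $P=0$ satisfies
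$$A_{\rm cl}^\top M_1A_{\rm cl}\preceq M_0-\mu I\prec M_1,$$
so it is Schur stable. Assumption 1 therefore holds with $\|z_0\|\le Z$ and the remaining data in arbitrarily large balls. Assumption 2 and (9) are immediate. Assumption 4 holds with $\omega^d=0$, $\bar P=0$ and $V_{i|k}(x)=x^\top M_ix$. Taking $z_0^d=0$ gives $\bar e=0$.

*Loss of stability.* Hold the observed state at $yv$. The network has a fixed point with every row equal to $t(y)e$, where $t(y)$ is the unique solution of
$$t=\tfrac12\phi\big(\tfrac12t+\tanh y\big).$$
This solution is smooth, odd and bounded, with $t'(0)=2/3$. The resulting output $\tau(y)$ is odd and bounded, with $\tau'(0)=r$. By (15), every solution of $\tau(y)=y$ gives zero first input, and hence a closed-loop equilibrium.

If $r>1$, this equation has a positive solution, its negative, and zero. Three equilibria contradict (4).

If $r=1$, let $\chi(y)$ consist of the constant window $yv$ and the network fixed point above. By (15), the smooth closed-loop map moves $\chi(y)$ by $O(|\tau(y)-y|)=o(|y|)$. Its Jacobian at the origin therefore fixes $\chi'(0)\neq0$. Estimate (4) would force the powers of this Jacobian to tend to zero, a contradiction. ∎

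### A.5 Proof of Proposition 1

Interpolate between two runs as in A.2. Put $t_k=\|\dot x_k\|_{\hat M_{0|k}}$ for $k\ge0$ and $t_k=\sqrt\mu|\dot x_k|$ for $k<0$. Let $\zeta_k=\|\dot z_k\|$, $w=\|\delta d\|_\infty+\|\delta n\|_\infty$ and $a=1+\sqrt{\bar\Delta/\mu}$.

Since $\hat M_{1|k}\succeq\mu I$, we have $\hat M_{0|k+1}\preceq a^2\hat M_{1|k}$. Thus (12) gives
$$t_{k+1}\le a(\rho t_k+\gamma_z\zeta_{k+1})+Cw,\qquad \zeta_{k+1}\le\mathcal A_\delta\zeta_k+\gamma_x\max_{j<L}t_{k-j}+Cw.$$
The hypothesis implies $a(1-\varsigma)\le1-\varsigma^2<1$. We can therefore choose $c'>\gamma_x/(1-\mathcal A_\delta)$ such that
$$\eta=\max\{a(\rho+\gamma_zc'),\ \mathcal A_\delta+\gamma_x/c'\}<1.$$
Let $E_k=\max\{t_k,\dots,t_{k-L+1},\zeta_k/c'\}$. Both $t_{k+1}$ and $\zeta_{k+1}/c'$ are at most $\eta E_k+Cw$. Hence $E_{k+1}\le E_k+Cw$ and $E_{k+L}\le\eta E_k+Cw$. Iterating and integrating over $s$ proves (4). ∎

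### A.6 Proof of Lemma 1

*Lipschitz continuity.* Eliminating the states turns (2) into the minimization of a $C^2$ function of $\mathbf u\in\mathcal U^{T+1}$. Minimizers are uniformly bounded, because $\varphi\ge0$ and the $Q_i$ are uniformly positive definite on $\mathcal Y$. Being unique, they depend continuously on $(x,Y)$.

At a minimizer, the second derivative in an input direction is $2\sum_i\|\psi_i\|^2_{\mathcal H_i}$, where $\psi$ is the linearized trajectory from the origin generated by that direction. So the Hessian in $\mathbf u$ is at least $2\mu I$ there, and at least $\mu I$ nearby. Adding the variational inequalities of two nearby problems gives
$$\mu|\delta\mathbf u|^2\le C(|\delta x|+\|\delta Y\|)|\delta\mathbf u|.$$
The plan is thus locally Lipschitz, and hence Lipschitz on the compact convex set $\mathcal X\times\mathcal Y$.

*Differentiated optimality.* Write $\langle\psi,\psi'\rangle_{\mathcal H}=\sum_i\psi_i^\top\mathcal H_i\psi_i'$. Let $\mathcal T_0$ be the space of tangent trajectories with $\psi_0^x=0$. First-order optimality gives
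$$\nabla\ell_i(\omega_i^*)+[A_i\ B_i]^\top\beta_{i+1}=(\beta_i,\eta_i),\qquad \eta_i\perp\mathcal V_i.\tag{16}$$
Partition the values of $s$ according to the face of $\mathcal U^{T+1}$ whose relative interior contains $\mathbf u^*(s)$. There are finitely many classes, each with at most countably many isolated points. Almost every $s$ is therefore both a point of differentiability and an accumulation point of its own class.

At such a point, difference quotients within the class give $\dot u_i^*\in\mathcal V_i$ and $\dot\eta_i\perp\mathcal V_i$. In particular, $\dot\omega^*$ is a tangent trajectory. Differentiate (16), pair it with $\psi\in\mathcal T_0$, and sum over $i$. The multiplier terms telescope, leaving
$$2\langle\dot\omega^*,\psi\rangle_{\mathcal H}=-q^\top\psi\qquad\text{for all }\psi\in\mathcal T_0.\tag{17}$$

*Orthogonal decomposition.* Let $\psi^0$ attain (5) for $i=0$ and $v=\dot x$. Then $\psi^0$ is $\mathcal H$-orthogonal to $\mathcal T_0$. Let $\hat\psi$ agree with $\dot\omega^*$ at stage $0$ and attain (5) from stage $1$ on. Put $\psi=\hat\psi-\psi^0\in\mathcal T_0$. By Pythagoras,
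$$\|\dot\omega_0^*\|^2_{\mathcal H_0}+\|\dot x_1^*\|^2_{M_1}=\|\hat\psi\|_{\mathcal H}^2=\|\dot x\|^2_{M_0}+\|\psi\|^2_{\mathcal H}.\tag{18}$$
Minimizers in (5) are linear in $v$, so $\psi$ is also optimal from stage $1$ on. The trajectory $\dot\omega^*-\hat\psi$ vanishes at stage $0$ and has zero state at stage $1$. It is therefore $\mathcal H$-orthogonal to $\psi$. With (17), this gives
$$\|\psi\|^2_{\mathcal H}=\langle\hat\psi,\psi\rangle_{\mathcal H}=\langle\dot\omega^*,\psi\rangle_{\mathcal H}=-\tfrac12q^\top\psi.\tag{19}$$
Since $|\psi|\le\|\psi\|_{\mathcal H}/\sqrt\mu$, we obtain $\|\psi\|_{\mathcal H}^2\le|q|^2/(4\mu)$.

*The stagewise bound.* Let $t_i=(\sum_{j\ge i}\|\psi_j\|^2_{\mathcal H_j})^{1/2}$, with $t_{T+1}=0$. For $i\ge1$, optimality gives $t_i\le\sqrt{\bar m}|\psi_i|$. Hence
$$\mu|\psi_i|^2\le t_i^2-t_{i+1}^2\le2\sqrt{\bar m}\,|\psi_i|(t_i-t_{i+1}).$$
Also $\mu|\psi_0|^2\le t_0^2-t_1^2$. Summing and applying Cauchy–Schwarz gives
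$$\sum_i|\psi_i|\le\sqrt{\frac{t_0^2-t_1^2}\mu}+\frac{2\sqrt{\bar m}}\mu t_1\le t_0\sqrt{\frac{1+4\bar m/\mu}\mu}.$$
By (19), $\|\psi\|^2_{\mathcal H}=t_0^2\le(1+4\bar m/\mu)\max_i|q_i|^2/(4\mu)$. Insert both bounds into (18) and use $\|\dot\omega_0^*\|^2_{\mathcal H_0}\ge\mu|\dot x|^2$ to obtain (7). ∎

### A.7 Proof of Lemma 2

Let $Y_s=\bar Y+s(Y-\bar Y)$ and $\omega(s)=\omega^*(x,Y_s)$. Since $x$ is fixed, $\dot\omega\in\mathcal T_0$ for almost every $s$. Pairing (16) with $\dot\omega$ gives $\nabla J_{Y_s}(\omega)^\top\dot\omega=0$.

By (17), $-q^\top\dot\omega=2\|\dot\omega\|^2_{\mathcal H}\ge2\mu|\dot\omega|^2$, so $|\dot\omega|\le|q|/(2\mu)$. Because $\nabla J_{\bar Y}(\omega)=\nabla J_{Y_s}(\omega)-sq$,
$$\frac d{ds}J_{\bar Y}(\omega(s))=-s\,q^\top\dot\omega\le\frac{s|q|^2}{2\mu}\le\frac{s\|Y-\bar Y\|^2}{2\mu}.$$
Integrating over $[0,1]$ completes the proof. ∎
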